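# An Optimal Diffusion Coefficient for Global Non-Convex Optimization and Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Many reversible diffusions share the Gibbs distribution of a given potential. Fujino asked which of them is best for global optimization, and by what criterion. We answer this question for potentials on $\mathbb R^n$, $n\ge3$, whose Hessian is bounded above. We give an explicit coefficient for which the spectral gap is at least $1$ and the KL divergence decays at rate $1/n$, for every such potential and at every temperature. No convexity, isoperimetry or bound on the energy barriers is assumed. An integral test shows that the coefficient is essentially the smallest function of the Gibbs density with this property.

A Metropolis discretization with an adaptive threshold minimizes the potential, or samples from its Gibbs distribution, at a cost given by an explicit integral, up to logarithms and a polynomial in $n$. Every algorithm that is correct under a constant-factor larger Hessian bound must pay this integral on the same potential. The method is therefore nearly optimal instance by instance. The main tool is a dimension-free weighted Hardy inequality, proved by optimal transport.

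## 1 Introduction

We consider a non-convex function $F:\mathbb R^n\to\mathbb R$ with infimum $F_*$, and its Gibbs distribution
$$\nu(x)=Z^{-1}e^{-\beta F(x)},\qquad \beta>0 .$$
Langevin Dynamics converges to $\nu$, which concentrates near the global minimizers when $\beta$ is large. In the presence of an energy barrier, however, its spectral gap is exponentially small in $\beta$ [16].

The same distribution is stationary for every diffusion
$$dX_t=\big(-a\nabla F+\beta^{-1}\nabla a\big)(X_t)\,dt+\sqrt{2\beta^{-1}a(X_t)}\,dW_t,\qquad a>0. \tag{1}$$
Fujino [10] proposed a coefficient that rises from $1$ to $1+\lambda$ as $F$ exceeds a threshold $c$, and an algorithm, AdaVol, that estimates $c$ while it runs. His analysis assumes a log-Sobolev inequality and leaves the resulting speed-up unevaluated. He names the optimal choice of $a$, together with a criterion for it, as the ultimate goal of the framework.

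A coefficient bounded by $1+\lambda$ multiplies the spectral gap by at most $1+\lambda$, so the choice $\lambda=\beta$ leaves the gap exponentially small. On the other hand, rescaling $a$ makes any gap large without saving any computation. We therefore use two criteria. The first is the smallest coefficient that gives a fixed gap on all landscapes. The second is the number of evaluations of $F$, compared with that of any other algorithm on the same landscape.

### 1.1 Our Contributions

Suppose $\nabla^2F\preceq LI_n$. We convert the height above a threshold into a length, and the length into a weight:
$$r(x)\approx\sqrt{2(F(x)-c)/L},\qquad m(x)=\frac1{\text{volume of a ball of radius }r(x)} .$$
Up to a squared logarithm, the proposed coefficient is $a=\beta r^2m/\nu$. We prove four results.

1. **Convergence on every landscape** (Theorem 3.1). The diffusion satisfies a Poincaré inequality with an absolute constant and a log-Sobolev inequality with constant $O(n)$, uniformly in $F$ and $\beta$.
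2. **Minimality** (Theorem 3.3). An integral of the coefficient determines its worst-case Poincaré constant, up to a factor $O(n)$.
3. **Cost** (Theorem 3.4). A single walker minimizes $F$, or samples from $\nu$, with $\mathrm{poly}(n,\log)\cdot\mathcal N$ function values, where $\mathcal N=\int m$. It needs neither $F_*$ nor $Z$.
4. **Instance optimality** (Theorem 3.5). For an absolute constant $K$, every algorithm that is correct under the Hessian bound $KL$ makes $\Omega(\mathcal N)$ queries on this particular $F$.

In fixed dimension, finitely many non-degenerate global minima give a cost of $O(\log^5\beta)$. In high dimension, sampling takes polynomial time whenever the integrals $\int\nu^p$ are within a polynomial factor of those of the Gaussian with precision $\beta L$.

### 1.2 Related Works

State-dependent noise for global optimization appears in landscape modification [9], in the framework of Erdogdu, Mackey and Shamir [8], and in the derivative-free diffusion of Engquist, Ren and Yang [5]. The closest diffusion to ours is the choice $a\propto1/\nu$ in [6], developed further in [7]. It is a time change of Brownian motion and also removes energy barriers. For that choice $a\nu$ is constant. Ours decreases like $r^{2-n}$, which is the fastest power permitted by Theorem 3.3. The works [4, 18] optimize the coefficient for one given distribution by solving a global variational problem.

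The weight $m$ is a mixture of Gibbs weights over temperatures, as in infinite-switch tempering [19]. For a paraboloid it is the $1/k$ ensemble of Hesselbo and Stinchcombe [15]. Guarantees for multimodal problems have been obtained under structural assumptions. Examples are Gaussian mixtures [11] and finitely many non-degenerate wells, at a cost polynomial in $\beta$ [12]. Restarted Langevin methods are studied in [17], and non-convex sampling under isoperimetry in [23]. He and Zhang [14] determine the worst-case complexity of smooth non-log-concave sampling up to a constant in the exponent. Our bounds concern each individual potential.

Integrals like $\mathcal N$ are known to govern certified Lipschitz optimization, through the work of Hansen, Jaumard and Lu [13], Bachoc, Cesari and Gerchinovitz [1], and Zhao [25]. The matching algorithms, such as optimistic tree search [21], maintain a subdivision of the domain. Our lower bound adapts the hidden-bump argument of this literature. The new points are the characterization for sampling, and an upper bound attained by a reversible walk with polynomial overhead in $n$.

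The transport argument builds on McCann's proof of the Brunn–Minkowski inequality [20] and is related to transport proofs of Sobolev inequalities [3]. Estimation by independent excursions is regenerative simulation [22].

## 2 Preliminaries

Throughout, $n\ge3$, and $C$ denotes an absolute constant that may change between occurrences. We write $B(x,t)$ for a closed ball and $B_t=B(0,t)$. The volume $\omega$ of $B_1$ satisfies
$$(2/\sqrt n)^n\le\omega\le\tfrac12(2\pi e/n)^{n/2}. \tag{2}$$

### 2.1 Reversible Diffusion

The Dirichlet form of (1) is
$$\mathcal E(u)=\beta^{-1}\int a\,|\nabla u|^2\,\nu\,dx .$$
We define it on functions that are a constant plus a compactly supported Lipschitz function. For continuous $a>0$, its closure generates a conservative, $\nu$-reversible Markov semigroup, which we call the diffusion with coefficient $a$. With this convention, a path that reaches infinity returns from there. We write $\rho_t$ for its law at time $t$.

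### 2.2 Poincaré and Log-Sobolev Inequalities

Let $C_P$ and $C_{LS}$ be the least constants such that
$$\operatorname{Var}_\nu(u)\le C_P\,\mathcal E(u),\qquad \operatorname{Ent}_\nu(u^2)\le C_{LS}\,\mathcal E(u).$$
The spectral gap is $1/C_P$. The KL divergence satisfies $H_\nu(\rho_t)\le e^{-4t/C_{LS}}H_\nu(\rho_0)$ [2, Section 5.2].

We need only the upper half of the usual smoothness condition.

**Definition 2.1 ($L$-semiconcavity).** A function $F$ is $L$-semiconcave if $F(x)-\frac L2|x|^2$ is concave.

Every $L$-smooth function is $L$-semiconcave. We put
$$d_c(x)=\sqrt{2(F(x)-c)^+/L},\qquad g_c(x)=\Big(\frac{\beta L}{2\pi}\Big)^{n/2}e^{-\beta(F(x)-c)},\qquad r_\beta=\sqrt{\frac n{e\beta L}} .$$
When $Z<\infty$, let $c_\beta$ be the threshold for which $g_{c_\beta}=\nu$. Lemma A.1 shows that $c_\beta\le F_*$.

## 3 Main Results

All theorems of this section are proved in Appendix B.

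### 3.1 Theory

For a continuous function $\psi:[r_\beta,\infty)\to(0,\infty)$, define
$$r=\max\{d_{c_\beta},r_\beta\},\qquad a_\psi=\frac{\beta\,\psi(r)}{\omega\,r^{\,n-2}\,\nu},\qquad I_\psi=\int_{r_\beta}^\infty\frac{dt}{t\,\psi(t)} .$$
On $\{r>r_\beta\}$, every coefficient that is a positive continuous function of $\nu(x)$ has this form.

**Theorem 3.1.** *Suppose $F$ is $L$-semiconcave and $Z<\infty$. If $t^{-1/2}\psi(t)$ is non-increasing, then the diffusion with coefficient $a_\psi$ satisfies*
$$C_P\le3I_\psi,\qquad C_{LS}\le14\,nI_\psi .$$

The function $\psi(t)=(4+\log(t/r_\beta))^2$ meets the monotonicity condition and has $I_\psi=1/4$. This is our proposed choice.

**Corollary 3.2.** *For this choice, the spectral gap is at least $1$, and*
$$H_\nu(\rho_t)\le e^{-t/n}H_\nu(\rho_0)$$
*for every $\beta>0$ and every $L$-semiconcave $F$ with $Z<\infty$.*

The same integral gives a necessary condition.

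**Theorem 3.3.** *Fix $\beta$, $L$ and any positive continuous $\psi$. The supremum of $C_P$ over all $L$-semiconcave $F$ with $Z<\infty$ is at least*
$$\frac1{8n}\int_{3r_\beta}^\infty\frac{dt}{t\,\psi(t)} .$$
*If $t^{-1/2}\psi(t)$ is non-increasing, the supremum lies between $I_\psi/(22n)$ and $3I_\psi$.*

**Remark.** Suppose a coefficient has gap at least $1$ on all landscapes. Then the levels $t\ge3r_\beta$ at which $\psi(t)\le1/A$ have measure at most $8n/A$ with respect to $dt/t$. Thus one cannot improve the power $r^{2-n}$, or gain a factor exponential in $n$ outside a negligible set of levels. A constant $\psi$ also fails, so some correction such as the logarithm is needed.

### 3.2 Proposed Algorithm

A finite search requires some information about location. An *$(L,R)$-instance* is an $L$-semiconcave function with a global minimizer $x_*\in B_R$. Given $L$, $R$ and $0<\delta<1$, we consider two tasks.

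* **Optimization.** For $0<\varepsilon\le LR^2$, return a point with $F\le F_*+\varepsilon$, with probability at least $1-\delta$.
* **Sampling.** Under the further promise $Z<\infty$ and $\nu(B_R)\ge1/2$, return a point whose law is within total variation distance $\delta$ of $\nu(\cdot\mid B_R)$.

Let $D=B_{(n+2)R}$. For a threshold $c$ and a floor $r_0>0$, we now set
$$r(x)=\max\{d_c(x),\,r_0,\,|x|-R\},\qquad m(x)=\frac1{\omega\,r(x)^n},\qquad \mathcal N(c,r_0)=\int_Dm\,dx . \tag{3}$$
The complexity of an instance is
$$\mathcal N=\mathcal N\big(F_*,\sqrt{\varepsilon/L}\big)\ \text{ for optimization},\qquad \mathcal N=\mathcal N(c_\beta,r_\beta)\ \text{ for sampling}.$$
In each case we write $\ell=\log(nR/r_0)$, using the corresponding floor.

The walk below is a Metropolis discretization of the diffusion of Section 3.1, run on its own clock, with steps of length proportional to $r$. Restarts replace the logarithmic factor and the returns from infinity. The Gibbs weights are restored by weighting the visited states. Put $h=1/(4n)$ and $q=1/\operatorname{vol}(D)$.

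**Algorithm 1. Excursion with parameters $(c,r_0)$**

1. Draw $X_0$ uniformly from $D$.
2. At $X_j=x$, stop with probability $q/(q+m(x))$.
3. Otherwise draw $y$ uniformly from $B(x,hr(x))$. If $y\in D$ and $|y-x|\le hr(y)$, set $X_{j+1}=y$ with probability $\min\{1,(r(x)/r(y))^{2n}\}$. In all other cases set $X_{j+1}=x$. Return to step 2.

A *round* consists of $M$ independent excursions. For a function $g$, define
$$S(g)=\frac1M\sum_X\frac{g(X)}{q+m(X)},$$
where the sum runs over all states of the round, with repetition.

As in AdaVol, we update the threshold from the running minimum. We move it only part of the way, so that it stays below $F_*$.

**Algorithm 2. Optimization with accuracy $\varepsilon$**

1. Set $\hat F=F(0)$, $c=F(0)-LR^2/2$ and $r_0=\sqrt{\varepsilon/L}$.
2. While $\hat F-c>\varepsilon$, do the following.
   * Run a round, and let $\hat F$ be the least value seen so far.
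   * If $\hat F-c>\varepsilon$ still holds, increase $c$ by $(\hat F-c)/(n+1)$.
3. Return $\hat F$ and a point attaining it.

**Algorithm 3. Sampling at inverse temperature $\beta$**

1. Run Algorithm 2 with $\varepsilon=2n^2\ell/\beta$, obtaining $\hat F$.
2. Set $r_0=r_\beta$ and $c=\max\{\hat F-\varepsilon-n\ell/\beta,\ F(0)-\frac92LR^2\}$.
3. Repeat at most $\lceil5n^2\ell\rceil$ times: run a round; leave the loop if $S(g_c1_{B_R})\ge1/8$; otherwise increase $c$ by $\beta^{-1}\log2$.
4. Run a fresh round. Return one of its states, chosen with probability proportional to $g_c1_{B_R}/(q+m)$. If all these weights vanish, return $0$.

The last choice can be made online, so both algorithms store only $O(n)$ numbers.

**Theorem 3.4.** *Let $M=\lceil Cn^6\ell^3\delta^{-2}\rceil$, with $C$ sufficiently large. Algorithms 2 and 3 solve their tasks on every $(L,R)$-instance. With probability at least $1-\delta$, the number of evaluations of $F$ is at most*
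$$C\,n^8\ell^4\delta^{-3}\,\mathcal N .$$

In the lower bound, a query may return any information determined by the germ of $F$ at the query point, including all derivatives that exist.

**Theorem 3.5.** *There is an absolute constant $K$ with the following property. Suppose a randomized algorithm solves one of the two tasks, with $\delta=1/10$, on all $(KL,R)$-instances. Let $F$ be any $(L,R)$-instance of that task. If the algorithm makes at most $Q$ queries on $F$ with probability at least $1/2$, then*
$$Q+1\ge\mathcal N/C .$$
*If $F$ is $L$-smooth, it is enough that the algorithm be correct on $KL$-smooth instances.*

**Remark.** These bounds match up to $\mathrm{poly}(n,\ell)$, at the price of a constant factor in the Hessian bound. One can also compare algorithms for the same class. Replacing $L$ by $KL$ does not increase $c_\beta$, and it decreases $r$ by a factor of at most $\sqrt K$. Run with the bound $KL$, our algorithms are therefore within $K^{n/2}\mathrm{poly}(n,\ell)$ of every algorithm for that class, on every $(L,R)$-instance.

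## 4 Examples

**Finitely many global wells.** Suppose
$$F(x)-F_*\ge\frac\alpha2\min_{i\le k}|x-z_i|^2 .$$
The number of other local minima and the heights of the barriers are unrestricted. For both tasks, $r(x)\ge\max\{r_0,\sqrt{\alpha/L}\min_i|x-z_i|\}$, and $r\le(n+5)R$ on $D$ by (7) below. Integration in polar coordinates about each $z_i$ gives
$$\mathcal N\le Cn\ell\,k\,(L/\alpha)^{n/2}.$$
The Rastrigin function used in [10] has $k=1$, $\alpha=2$ and $L=2+20\pi^2$. For fixed $n$, $R$ and $\delta$, sampling thus takes $O(\log^5\beta)$ evaluations. The planar case is covered by adding a third variable with potential $\frac L2x_3^2$.

**An entropy bound.** Let $\varphi$ be the centered Gaussian density with covariance $(\beta L)^{-1}I_n$.

**Corollary 4.1.** *For sampling,*
$$\mathcal N\le Cn\ell\sup_{0<p\le4e}\frac{\int\nu^p\,dx}{\int\varphi^p\,dx}.$$

*Proof.* The Gamma integral gives
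$$m=\frac n2\int_0^\infty\Big(\frac{p\beta L}{2\pi}\Big)^{n/2}e^{-p\beta Lr^2/2}\,\frac{dp}p .$$
Under the normalized integrand, $p\beta Lr^2$ has the $\chi_n^2$ law. Markov's inequality for this variable and its reciprocal shows that it lies in $[n/12,4n]$ with probability at least $1/2$.

Since $r_\beta\le r\le(n+5)R$ on $D$, we lose at most a factor $2$ by restricting $p$ to a fixed subinterval of $(0,4e]$ of logarithmic length $O(\ell)$. Now use $r\ge d_{c_\beta}$ and integrate over $x$. For each $p$, the resulting integral is at most $\int\nu^p/\int\varphi^p$. ∎

For example, take $\beta=L=1$ and $\nu=\mu*\varphi$, where $\mu$ is supported on $k$ balls of radius $\rho$. The potential $-\log\nu$ is $1$-semiconcave. For $p\ge1$, the ratio is at most $1$ by Young's inequality. For $p\le1$ and one ball centered at $0$, Jensen's inequality gives
$$\frac{\int\nu^p}{\int\varphi^p}=\mathbb E_{x\sim N(0,I_n/p)}\Big(\int e^{\langle x,z\rangle-|z|^2/2}\mu(dz)\Big)^p\le e^{(1-p)\rho^2/2}.$$
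Subadditivity of $t^p$ then yields $\mathcal N\le Cn\ell\,ke^{\rho^2/2}$. The case $\rho=0$ recovers polynomial-time sampling of Gaussian mixtures [11]. The corollary itself requires no mixture representation.

## 5 Conclusion and Future Work

Among coefficients that depend on the value of the Gibbs density, $a\propto e^{\beta F}(F-c)^{1-n/2}$ is, up to logarithms and a factor $O(n)$, the smallest that converges at a fixed rate on all landscapes. Its discretization is nearly optimal among all algorithms on each instance.

We have not optimized the powers of $n$, $\ell$ and $1/\delta$, or the constant $K$. Our analysis uses the Metropolis correction and does not cover the unadjusted Euler–Maruyama scheme. It also remains open to determine the instance complexity up to $\mathrm{poly}(n,\ell)$ with no slack in the Hessian bound.

## A Preparation for the Proof

**Lemma A.1.** *Let $F$ be $L$-semiconcave. If $Z<\infty$, then $c_\beta\le F_*$. For every $c\le F_*$, the function $d_c$ is $1$-Lipschitz and*
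$$g_c\le\frac1{\omega\max\{d_c,r_\beta\}^n}.$$

*Proof.* At each $x$ there is a vector $p$ such that
$$F(y)\le F(x)+\langle p,y-x\rangle+\tfrac L2|y-x|^2\quad\text{for all }y. \tag{4}$$
Integration gives $Z\ge(2\pi/\beta L)^{n/2}e^{-\beta F(x)}$, that is, $c_\beta\le F(x)$.

If $c\le F_*$, minimizing the right side of (4) gives $|p|\le Ld_c(x)$. Then (4) implies $d_c(y)^2\le(d_c(x)+|y-x|)^2$.

Finally, $g_c(x)$ is the value of the Gaussian density $\varphi$ at distance $d_c(x)$ from the origin. This density is radially decreasing and has integral $1$, so $g_c\,\omega d_c^n\le1$. By (2),
$$g_c\,\omega r_\beta^n\le\tfrac12e^{-\beta(F-c)}\le1. \tag{5}$$
This proves the last claim. ∎

The next lemma is the central estimate. We use two standard facts of optimal transport [20; 24, Theorems 2.12 and 4.8].

* Given two compactly supported densities of equal positive mass, the gradient of some convex function pushes the first to the second.
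* If the gradient of a convex function $\Phi$ pushes a compactly supported density $\mu$ to such a density $\mu'$, then $\mu(x)=\mu'(\nabla\Phi(x))\det\nabla^2\Phi(x)$ for $\mu$-almost every $x$. Here $\nabla^2\Phi\succeq0$ is the Alexandrov Hessian.

**Lemma A.2.** *Let $r:\mathbb R^n\to[r_0,\infty)$ be $1$-Lipschitz, with $r_0>0$, and let $m=1/(\omega r^n)$. Let $\psi>0$ be continuous, with $t^{-1/2}\psi(t)$ non-increasing and $I=\int_{r_0}^\infty dt/(t\psi(t))<\infty$. If $0\le\mu\le m$ and $\int\mu\le1$, then every compactly supported Lipschitz function $u$ satisfies*
$$\int u^2\mu\,dx\le3I\int|\nabla u|^2\,r^2\psi(r)\,m\,dx .$$

*Proof.* We move $\mu$ to infinity in such a way that it always stays below $m$.

We may assume that $\mu$ is nonzero and compactly supported. Let $T=\nabla\Phi$ push $\mu$ to the constant density $1/\omega$ on a centered ball. Since $\int\mu\le1$, we have $0<|T|\le1$ almost everywhere with respect to $\mu$. Also $\det\nabla^2\Phi=\omega\mu$.

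For $t\ge0$, put $T_t(x)=x+tT(x)$. This is again the gradient of a convex function. Monotonicity of $T$ gives $|T_tx-T_tx'|\ge|x-x'|$, so the image of $\mu$ has a density $\mu_t$. For $H\succeq0$, Minkowski's inequality states that $\det(I_n+tH)^{1/n}\ge1+t(\det H)^{1/n}$. Hence, for $\mu$-almost every $x$,
$$\mu_t(T_tx)\le\frac{\mu(x)}{\big(1+t(\omega\mu(x))^{1/n}\big)^n}=\frac1{\omega\big((\omega\mu(x))^{-1/n}+t\big)^n}\le\frac1{\omega\,(r(x)+t)^n}. \tag{6}$$

Write $\sigma=r(x)+t$. Since each $\mu_t$ is a density, $u$ is differentiable at $T_tx$ for almost every $(t,x)$. The ray $t\mapsto T_tx$ leaves the support of $u$, so Cauchy–Schwarz gives
$$u(x)^2\le\Big(\int_0^\infty|\nabla u(T_tx)|\,dt\Big)^2\le I\int_0^\infty\sigma\psi(\sigma)\,|\nabla u(T_tx)|^2\,dt .$$

Let $k(s)=s^{1-n}\psi(s)/\omega$, which is non-increasing. At $y=T_tx$, the Lipschitz condition gives $\sigma\ge\max\{r(y),t\}$. Thus (6) implies
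$$\sigma\psi(\sigma)\le\frac{k(\sigma)}{\mu_t(y)}\le\frac{k(\max\{r(y),t\})}{\mu_t(y)} .$$
Integrating against $\mu$ and changing variables for each $t$, we obtain
$$\int u^2\mu\le\int|\nabla u(y)|^2\int_0^\infty k(\max\{r(y),t\})\,dt\,dy .$$
For $t\ge r$ we have $k(t)\le k(r)(t/r)^{3/2-n}$. The inner integral is therefore at most
$$rk(r)\Big(1+\frac1{n-5/2}\Big)\le3r^2\psi(r)m .$$
This proves the lemma. ∎

We now turn to the walk. For an $(L,R)$-instance, call a pair $(c,r_0)$ *valid* if
$$0<r_0\le R,\qquad F(0)-\tfrac92LR^2\le c\le F_* .$$
By Lemma A.1, the function $r$ in (3) is then $1$-Lipschitz, and
$$|x|-R\le r(x)\le|x|+3R . \tag{7}$$
It follows that
$$m\ge e^{-3}q\ \text{ on }D,\qquad m\le Cq\ \text{ on }D\setminus B_{nR}. \tag{8}$$
In particular, $\mathcal N(c,r_0)\ge e^{-3}$.

**Lemma A.3.** *Every $(L,R)$-instance satisfies $F(x)\le F_*+\frac L2|x-x_*|^2$. The pairs defining $\mathcal N$ for the two tasks are valid. For sampling, $0\le F_*-c_\beta\le n\ell/\beta$.*

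*Proof.* The first claim holds because $d_{F_*}$ is $1$-Lipschitz and vanishes at $x_*$. Taking $x=0$ gives validity for optimization.

For sampling, $\frac12\le\nu(B_R)\le\omega R^n\nu(x_*)$. Together with (5), this gives
$$1\le e^{\beta(F_*-c_\beta)}\le(R/r_\beta)^n .$$
Hence $r_\beta\le R$ and $F_*-c_\beta\le n\ell/\beta$. Using instead $\nu\,\omega d_{c_\beta}^n\le1$, we get $d_{c_\beta}(x_*)\le2R$. Thus $d_{c_\beta}(0)\le3R$, which is the remaining condition for validity. ∎

Let $P$ be the kernel of step 3 in Algorithm 1. For distinct $x,y\in D$,
$$m(x)P(x,dy)=\frac{1\{|x-y|\le h\min(r(x),r(y))\}}{\omega^2h^n\max(r(x),r(y))^{2n}}\,dy . \tag{9}$$
Thus $P$ is reversible with respect to $m$. Define
$$\mathcal D(u)=q\int_Du^2\,dx+\frac12\int_D\int_D(u(x)-u(y))^2\,m(x)P(x,dy)\,dx .$$

**Lemma A.4.** *Let $(c,r_0)$ be valid, and put $\Gamma=Cn^4\log^2(nR/r_0)$. Suppose $g$ is supported in $B_{nR}$, $0\le g\le m$ and $\int g\le1$. Then every bounded measurable $u$ on $D$ satisfies*
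$$\int u^2g\le\Gamma\,\mathcal D(u).$$

*Proof.* Put $D'=B_{(n+1)R}$ and $\varrho(x)=h(1-h)r(x)$. For $x\in D'$, the ball $B(x,\varrho(x))$ lies in $D$ by (7). Let $V(x)$ be the average of $(u(y)-u(x))^2$ over this ball.

On the ball, $1-h\le r(y)/r(x)\le1+h$. The density in (9) is therefore at least $m(x)/(C\omega\varrho(x)^n)$. Consequently
$$\int_{D'}Vm\le C\mathcal D(u). \tag{10}$$

Let $\phi(\xi)=\min\{1,n(1-|\xi|)^+\}$, so that $\int\phi\ge\omega/4$. For $x\in D'$, define
$$\kappa(x,y)=\frac{\phi((y-x)/\varrho(x))}{\varrho(x)^n\int\phi},\qquad \tilde u(x)=\int\kappa(x,y)u(y)\,dy .$$
The function $\tilde u$ is Lipschitz. Since $|\nabla\phi|\le n$ and $|\nabla\varrho|\le h$, we have almost everywhere
$$\kappa\le\frac4{\omega\varrho^n},\qquad|\nabla_x\kappa|\le\frac{Cn^2}{r\,\omega\varrho^n}.$$
Both functions vanish outside $B(x,\varrho(x))$. Their integrals in $y$ are $\int\kappa\,dy=1$ and $\int\nabla_x\kappa\,dy=0$. Subtracting $u(x)$ inside the integrals and applying Cauchy–Schwarz gives
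$$|\tilde u-u|^2\le16V,\qquad r^2|\nabla\tilde u|^2\le Cn^4V. \tag{11}$$

Let $\chi$ be the $1/R$-Lipschitz radial cutoff equal to $1$ on $B_{nR}$ and $0$ outside $D'$. Apply Lemma A.2 to $\chi\tilde u$, with $\psi(t)=(4+\log(t/r_0))^2$. By (7),
$$\int\tilde u^2g\le C\log^2(nR/r_0)\Big(\int_{D'}r^2|\nabla\tilde u|^2m+n^2\int_{D'\setminus B_{nR}}\tilde u^2m\Big).$$
By (8), (10) and (11), the bracket is at most $Cn^4\mathcal D(u)$. Finally, $\int u^2g\le2\int\tilde u^2g+32\int_{D'}Vm$, and (10) completes the proof. ∎

**Lemma A.5.** *An excursion uses $1+\mathcal N(c,r_0)$ evaluations in expectation. Under the assumptions of Lemma A.4,*
$$\mathbb E\,S(g)=\int g,\qquad\operatorname{Var}S(g)\le\frac{2\Gamma}M\int g .$$

*Proof.* Put $w=q+m$. The killed walk has kernel $\tilde P=(m/w)P$, which is reversible with respect to $w$. Its killing probability is bounded below, because $m$ is bounded. Thus $G=\sum_{j\ge0}\tilde P^j$ converges on bounded functions.

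As an identity of measures, $w\tilde P=mP=w-q$. Hence $qG=w$, so the expected occupation density of an excursion is $w$. Each state costs one evaluation. This proves the formulas for the cost and the mean.

Let $f=g/w$ and $v=Gf$. The Markov property gives
$$\mathbb E\Big(\sum_jf(X_j)\Big)^2\le2\,\mathbb E\sum_jf(X_j)v(X_j)=2\int gv .$$
Since $v-\tilde Pv=f$, we have $\int gv=\mathcal D(v)$. By Cauchy–Schwarz and Lemma A.4,
$$\mathcal D(v)^2\le\int g\int gv^2\le\Gamma\,\mathcal D(v)\int g .$$
The second moment for one excursion is therefore at most $2\Gamma\int g$. Averaging $M$ independent copies gives the variance bound. ∎

The last lemma is used for the lower bound. Let $\Pi$ be the nearest-point projection onto $B_R$.

**Lemma A.6.** *For a valid pair and every $p\in B_R$,*
$$\int_{\{y\in D:\ |\Pi y-p|\le r(p)/14\}}m(y)\,dy\le C .$$

*Proof.* Write $s=r(p)\le4R$. On the part of the set inside $B_R$, we have $r\ge13s/14$. This part contributes at most $1$.

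The portion of $\partial B_R$ inside $B(p,s/14)$ has area at most $n\omega(s/14)^{n-1}$, by monotonicity of surface area for nested convex bodies. Consider a point $y$ of the set with $|y|=R+t$, $t>0$. It satisfies both $r(y)\ge t$ and $r(y)\ge13s/14-t$. Hence $r(y)\ge\max\{t,s/3\}$.

The outer part therefore contributes at most
$$n\int_0^{(n+1)R}\frac{\theta(t)^{n-1}}{\max\{t,s/3\}}\,dt,\qquad\theta(t)=\frac{s(1+t/R)}{14\max\{t,s/3\}}\le\frac12 .$$
Using $\theta^{n-1}\le2^{2-n}\theta$ and integrating, we bound this by
$$Cn2^{-n}\Big(1+\frac sR\log\frac{3(n+1)R}s\Big)\le Cn2^{-n}\log n\le C .$$
Adding the two parts proves the lemma. ∎

## B Main Proof

### B.1 Proof of Theorem 3.1

Assume $I=I_\psi<\infty$, and use the function $r$ of Section 3.1 with $m=1/(\omega r^n)$. By Lemma A.1, $r$ is $1$-Lipschitz and $\nu\le m$. Moreover,
$$\mathcal E(u)=\int|\nabla u|^2r^2\psi(r)m .$$
For compactly supported Lipschitz $u$, Lemma A.2 gives $\int u^2\nu\le3I\mathcal E(u)$. Adding a constant changes neither the variance nor the energy, so $C_P\le3I$.

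For the log-Sobolev inequality, keep $u$ compactly supported and define
$$\tau=\inf\Big\{t\ge0:\int_{\{|u|>t\}}m\le1\Big\},\qquad v=(|u|-\tau)^+ .$$
The set $\{|u|>\tau\}$ has $m$-mass at most $1$. If $\tau>0$, the set $\{|u|\ge\tau\}$ has finite $m$-mass at least $1$. Apply Lemma A.2 to the restriction of $m$ to the first set, and to its normalized restriction to the second. This gives
$$\int v^2m\le3I\mathcal E(u),\qquad\tau^2\le3I\mathcal E(u).$$

Put $n'=n/(n-1)$. The sharp $L^1$ Sobolev inequality is $n\omega^{1/n}\|f\|_{n'}\le\|\nabla f\|_1$. With $f=v^2r^{1-n}$, it yields
$$\|v^2\|_{L^{n'}(m)}\le\frac1n\int\big(2vr|\nabla v|+(n-1)v^2\big)m\le\int v^2m+\frac1n\int r^2|\nabla v|^2m .$$
The monotonicity assumption gives $I\ge\int_r^\infty dt/(t\psi(t))\ge2/\psi(r)$. The right side above is therefore at most $4I\mathcal E(u)$.

Let $u_0=u-\int u\nu$. Since $|u|\le\tau+v$ and $\nu\le m$,
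$$\|u_0^2\|_{L^{n'}(\nu)}\le(\sqrt3+2+\sqrt3)^2I\mathcal E(u)\le30I\mathcal E(u).$$
With $A=\int u_0^2\nu$, Jensen's inequality gives
$$\operatorname{Ent}_\nu(u_0^2)\le nA\log\frac{\|u_0^2\|_{L^{n'}(\nu)}}A\le\frac ne\|u_0^2\|_{L^{n'}(\nu)} .$$
Rothaus's lemma [2, Lemma 5.1.4] states that $\operatorname{Ent}_\nu((u_0+b)^2)\le\operatorname{Ent}_\nu(u_0^2)+2A$ for every constant $b$. Thus $C_{LS}\le(30n/e+6)I\le14nI$. ∎

### B.2 Proof of Theorem 3.3

Fix $T>3r_\beta$ and a point $z$ with $|z|=2T$. Take
$$F(x)=\tfrac L2\min\{|x|^2,|x-z|^2\},\qquad J=\int_{3r_\beta}^T\frac{dt}{t\psi(t)} .$$
This function is $L$-semiconcave, and $Z=\theta(2\pi/\beta L)^{n/2}$ for some $\theta\in[1,2]$. On $B_T$,
$$d_{c_\beta}(x)^2=|x|^2+\frac{2\log\theta}{\beta L}.$$

Let $\gamma$ equal $1$ on $[0,3r_\beta]$ and $0$ on $[T,\infty)$, with $\gamma'(t)=-1/(Jt\psi(t))$ in between. Put $u=\gamma(d_{c_\beta})$ on $B_T$, and $u=0$ elsewhere.

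Then $u=1$ on $\{|x|^2\le2n/(\beta L)\}$, which has $\nu$-mass at least $1/4$ by Markov's inequality. Also $u=0$ on a half-space of mass $1/2$. Hence $\operatorname{Var}_\nu(u)\ge1/8$.

Where $\nabla u\ne0$, we have $r=d_{c_\beta}\ge|x|$ and $0<dr/d|x|\le1$. Polar coordinates give
$$\mathcal E(u)\le n\int_{3r_\beta}^T\gamma'(t)^2\,t\psi(t)\,dt=\frac nJ .$$
Thus $C_P\ge J/(8n)$. Letting $T\to\infty$ proves the first claim.

Under the monotonicity assumption, $\psi(3t)\le\sqrt3\,\psi(t)$. Hence $I_\psi\le(1+\sqrt3)\int_{3r_\beta}^\infty dt/(t\psi(t))$. Since $8(1+\sqrt3)<22$, the second claim follows from the first and Theorem 3.1. ∎

### B.3 Proof of Theorem 3.4

All estimates for a round are conditional on the preceding rounds. We may take $\Gamma=Cn^4\ell^2$ throughout.

**Optimization.** Each round either ends the loop or multiplies $\hat F-c$ by at most $n/(n+1)$. There are therefore at most $Cn\ell$ rounds. The initial threshold is at most $F_*$ by Lemma A.3. A round is run only if $\varepsilon<LR^2/2$, so $r_0\le R$.

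Suppose a round starts with $c\le F_*$. Put
$$s^2=\max\{r_0^2,\ 2n(F_*-c)/L\}\le nR^2 .$$
The ball $B(x_*,s)$ lies in $B_{nR}$. On it, $|x|-R\le s$ and $d_c^2\le s^2+2(F_*-c)/L$. Hence $r^2\le(1+1/n)s^2$ there. The function
$$g=\frac{1_{B(x_*,s)}}{\omega s^n(1+1/n)^{n/2}}$$
therefore satisfies $g\le m$ and $1/2\le\int g\le1$. By Lemma A.5 and Chebyshev's inequality, the round misses the ball with probability at most $4\Gamma/M$. Call this a failure.

Without a failure, $\hat F\le F_*+Ls^2/2$. There are two cases.

* If $s=r_0$, then $\hat F-c\le\varepsilon/2+\varepsilon/(2n)\le\varepsilon$, and the loop ends.
* Otherwise, $\hat F-c\le(n+1)(F_*-c)$, so the update preserves $c\le F_*$.

At termination, $\hat F\le c+\varepsilon\le F_*+\varepsilon$. Since $\mathcal N(c,r_0)$ is non-decreasing in $c$, each round that starts before any failure has expected cost at most $CM\mathcal N$.

**Sampling, step 1.** The preceding argument applies with $\varepsilon=2n^2\ell/\beta$. Let $r'$ be the function (3) for $(F_*,\sqrt{\varepsilon/L})$, and let $r$ be the function for $(c_\beta,r_\beta)$. Lemma A.3 and $r_\beta^2\le\varepsilon/L$ give
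$$r^2\le r'^2+\frac{2n\ell}{\beta L}\le\Big(1+\frac1n\Big)r'^2 .$$
Thus $\mathcal N(F_*,\sqrt{\varepsilon/L})\le\sqrt e\,\mathcal N$. These rounds also have expected cost at most $CM\mathcal N$.

**Sampling, steps 2 and 3.** If no failure has occurred, Lemma A.3 shows that the new pair is valid and
$$0\le c_\beta-c\le3n^2\ell/\beta .$$
While $c\le c_\beta$, the function $g=g_c1_{B_R}$ is at most $m$ by Lemma A.1. Its mass is
$$\zeta=e^{-\beta(c_\beta-c)}\nu(B_R)\le1 .$$
Call a round a failure if $|S(g)-\zeta|>1/16$. This has probability at most $512\Gamma/M$.

Without a failure, $S(g)<1/8$ implies $\zeta<1/4$, and hence $c_\beta-c>\beta^{-1}\log2$. The update therefore preserves $c\le c_\beta$. The loop must then end through its test within $1+3n^2\ell/\log2\le5n^2\ell$ rounds, and it ends with $\zeta\ge1/16$.

**Sampling, step 4.** For a Borel set $A$, let $p_A\in[0,1]$ be the probability that the output lies in $A$, given the final round. Then $S(g1_A)=p_AS(g)$, also when $S(g)=0$. By Lemma A.5,
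$$\big|\mathbb Ep_A-\nu(A\mid B_R)\big|=\big|\mathbb E[p_A(1-S(g)/\zeta)]\big|\le\sqrt{\frac{2\Gamma}{M\zeta}}\le\sqrt{\frac{32\Gamma}M}.$$

**Error and cost.** There are at most $Cn^2\ell$ rounds in total. Our choice of $M$ makes both the total failure probability and the last display at most $\delta/2$. This proves correctness.

The rounds that start before any failure have total expected cost at most $Cn^2\ell M\mathcal N$. Markov's inequality, with probability $\delta/2$, gives the stated bound. ∎

### B.4 Proof of Theorem 3.5

Let $(c,r_0)$ be the pair defining $\mathcal N$, and let $r$ be given by (3). For $z\in B_R$, put
$$s=r(z)/100,\qquad z'=(1-s/R)z,\qquad U_z=B(z',s).$$
Since $r(z)\le4R$, the ball $U_z$ lies in both $B_R$ and $B(z,r(z)/50)$. Define
$$F_z(x)=F(x)-\frac{(K-1)Ls^2}6\Big(\big(1-|x-z'|^2/s^2\big)^+\Big)^3 .$$
The function $((1-|\xi|^2)^+)^3$ is $C^2$, and its Hessian has norm at most $6$. Thus $F_z$ is $KL$-semiconcave, and it is $KL$-smooth if $F$ is $L$-smooth. It is obtained by lowering $F$ inside $B_R$. It therefore has a minimizer in $B_R$, and it inherits the sampling promise.

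On $U_z$ we have $F-c\le Lr(z)^2$. On $B(z',s/2)$, the cubic factor is at least $2/5$. For large $K$, it follows that
$$F_z\le c-ALr_0^2\quad\text{on }B(z',s/2),\qquad A=\frac{K-1}{150000}-1 .$$

We claim that, for a sufficiently large absolute $K$, a correct algorithm run on $F_z$ returns a point of $U_z$ with probability at least $0.8$.

* For optimization, $c=F_*$ and $Lr_0^2=\varepsilon$. If $A\ge2$, every $\varepsilon$-minimizer of $F_z$ lies in $U_z$.
* For sampling, consider the unnormalized density $(\beta L/2\pi)^{n/2}e^{-\beta(F_z-c_\beta)}$. Its mass outside $U_z$ is at most $1$. By (2) and $s\ge r_\beta/100$, its mass inside $U_z$ is at least
$$\Big(\frac2{\pi e}\Big)^{n/2}200^{-n}e^{An/e}.$$
This exceeds $100$ for a sufficiently large absolute $A$. The target distribution then gives $U_z$ mass at least $100/101$.

This proves the claim.

Count the output as an additional query, and run the algorithm on $F$ and $F_z$ with the same randomness. The two runs agree until the first query in $U_z$. Hence the run on $F$ also queries $U_z$ with probability at least $0.8$. By the hypothesis on $Q$, one of its first $Q+1$ queries lies in $U_z$ with probability at least $0.3$. This holds for every $z\in B_R$.

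Now draw $Y$ independently from the density $m/\mathcal N$ on $D$, and take $z=\Pi Y$. Fix a point $x$. If $x\in U_p$ and $x\in U_z$, then
$$|z-p|\le\frac{r(z)+r(p)}{50}\le\frac{2r(p)+|z-p|}{50},$$
so $|z-p|\le r(p)/14$. Lemma A.6 therefore gives $\mathbb P(x\in U_z)\le C/\mathcal N$ for every $x$.

The run on $F$ is independent of $z$. A union bound over its first $Q+1$ queries yields
$$0.3\le C(Q+1)/\mathcal N ,$$
which proves the theorem. ∎
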